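# Loss Minimization in Resistive Networks: Uniqueness Without Load Over-Satisfaction for Almost All Demands and Line Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—The loss-minimizing voltage profile of a resistive network with positive loss is known to be unique when loads may be over-satisfied, or when a convex relaxation is exact. We prove a uniqueness theorem that needs neither assumption. Fix any connected network, any two-sided generation bounds, and any positive voltage limits whose upper-to-lower ratios avoid a finite set determined by the conductances. For all demands and line limits outside an algebraic hypersurface, the optimal power flow is unique, provided that the minimum loss exceeds both zero and the compulsory generation surplus. The objective and the conductances are not perturbed. Examples with at most four buses show that none of the three exceptions can be removed. We also exclude nonglobal local minimizers, with no genericity assumption, when each bus with a generation lower bound has no compulsory surplus, no limited line, and a voltage range from at least half the highest voltage limit up to that limit.**

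## I. Introduction

The optimal power flow (OPF) problem in a resistive network chooses bus voltages that minimize the transmission loss under limits on injections, voltages and line currents. The problem is nonconvex. Uniqueness of its solution matters for distributed control and for methods that learn the map from demands to solutions, whose analysis may assume it [1].

Tan, Cai and Lou [2, Theorem 1] proved uniqueness for radial networks under *load over-satisfaction*, meaning that injections have no lower bounds. Gan and Low [3] treated mesh networks. They showed that the second-order cone programming (SOCP) relaxation has at most one solution when it is exact. They proved exactness when the upper voltage limits do not bind, and when these limits are uniform and the injection lower bounds are negative. Li, Liu, Wang, Low and Mei [4] extended the uniform case to stand-alone networks, and observed that line limits can destroy exactness. All these results concern instances that are convex in disguise. They leave open the instances in which exact loads, must-run generation, unequal voltage limits and congestion produce a relaxation gap.

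A second line of work studies generic instances. Hauswirth, Bolognani, Hug and Dörfler [5] showed that each local solution of AC OPF has unique multipliers for almost all loads. This does not compare different local solutions. Generic results on the minimizers themselves perturb the objective, as in [6] for linearized OPF and [7] for semialgebraic programs, or require a parameter whose variation separates any two candidates [8]. They do not cover loss minimization, where the objective is fixed and all buses have the same marginal cost. Indeed, we show that two distinct voltage profiles can remain optimal over an open set of demands.

The contributions of this paper are as follows.

1) We prove uniqueness on every connected network without over-satisfaction or exactness (Theorem 1). The theorem excludes a hypersurface of demands and line limits, finitely many voltage ratios at each bus, and instances whose loss attains a trivial lower bound.
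2) We show that each exclusion is needed, and that the theorem applies to almost every instance in an open set on which the SOCP relaxation has a gap.
3) Under a condition on the buses that have lower bounds, we show with no genericity assumption that every local minimizer is global (Theorem 2). This contains the theorem of [2].

## II. System Model and Problem Formulation

Consider a connected graph with buses $\mathcal N=\{1,\dots,N\}$, $N\ge2$, and line conductances $g_{ij}>0$. Let $G$ be its weighted Laplacian, and let $\circ$ denote the entrywise product. A voltage vector $V$ produces the injections and the loss

$$p(V)=V\circ GV,\qquad f(V)=V^TGV=\sum_i p_i(V)=\sum_{\{i,j\}}g_{ij}(V_i-V_j)^2 .$$

Bus $i$ has demand $d_i\in\mathbb R$ and generation bounds $\underline p_i\le\overline p_i$, where $\underline p_i=-\infty$ and $\overline p_i=+\infty$ are allowed. Its voltage limits satisfy $0<\underline V_i\le\overline V_i<\infty$. Each line $\alpha=\{i,j\}$ in a set $\mathcal E_c$ of limited lines has a limit $\delta_\alpha>0$. The problem is

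$$\begin{array}{ll}\text{minimize}& f(V)\\ \text{subject to}& \underline p_i\le p_i(V)+d_i\le\overline p_i\quad\forall i\in\mathcal N,\\ &\underline V\le V\le\overline V,\\ &|V_i-V_j|\le\delta_\alpha\quad\forall \alpha=\{i,j\}\in\mathcal E_c .\end{array}\tag{1}$$

An exact load has $\underline p_i=\overline p_i=0$, and a fixed-voltage bus has $\underline V_i=\overline V_i$. The line constraint is the constraint $g_{ij}(V_i-V_j)^2\le c_{ij}$ of [2], with $\delta_\alpha=\sqrt{c_{ij}/g_{ij}}$. The model of [2] is the case $\underline p_i=-\infty$ for all $i$.

Every feasible point has loss at least

$$f_0(d)=\max\Big\{0,\ \sum_i(\underline p_i-d_i)\Big\}.\tag{2}$$

The sum in (2) is the compulsory generation surplus, which the lines must dissipate.

## III. Convex Relaxation and Over-Satisfaction

The SOCP relaxation of (1) replaces $V_i^2$ by $W_{ii}$ and $V_iV_j$ by $W_{ij}$, subject to $0\le W_{ij}\le\sqrt{W_{ii}W_{jj}}$ on each line. Under over-satisfaction, (1) is itself convex in the squared voltages. The following lemma is essentially known [3], [9].

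*Lemma 1:* Suppose that $\underline p_i=-\infty$ for all $i$. Then every local minimizer of (1) is global, and there is at most one if the optimal value is positive.

*Proof:* For feasible $V,V'$ and $0<\theta<1$, put $Z_i=\sqrt{(1-\theta)V_i^2+\theta V_i'^2}$. By the Cauchy–Schwarz inequality,

$$Z_iZ_j\ge(1-\theta)V_iV_j+\theta V_i'V_j',$$

with equality only if $V_i'/V_i=V_j'/V_j$. Hence $p_i(Z)$, $(Z_i-Z_j)^2$ and $f(Z)$ are at most the corresponding convex combinations, and $Z$ is feasible. Letting $\theta\to0$ shows that local minimizers are global. Two minimizers must give equality on every line, so they are proportional. Having the same positive loss, they coincide. ■

*Remark 1:* A finite lower bound $\underline p_i$ is a reverse convex constraint in the squared voltages. With such bounds the relaxation can have a gap, and the conclusion of Lemma 1 can fail even on a line network.

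## IV. Uniqueness Characterization

We first identify the voltage limits that must be excluded. Sets used as subscripts select subvectors and submatrices.

*Definition 1:* For $k\in C\subseteq\mathcal N$ and $F=\mathcal N\setminus C$, let

$$\kappa_k(C)=G_{kF}G_{FF}^{-1}G_{Fk},$$

with value $0$ if $F=\emptyset$. Bus $k$ is *critical* if $\underline V_k<\overline V_k$ and

$$(\overline V_k/\underline V_k)^2=\kappa_k(C)/\kappa_k(C')$$

for some sets $C,C'$ that contain $k$ and satisfy $\kappa_k(C')>0$.

Only finitely many ratios make a bus critical, and they depend on $G$ alone. In particular, a voltage band common to all buses is allowed for all but finitely many ratios.

The next three examples exhibit the obstructions to uniqueness. Injection bounds that are not specified are infinite.

*Example 1 (line network):* Take the path 1–2–3–4 with conductances $1,1,2$. Let $V_1=11$, $V_4=1$, $V_2\in[4,6]$ and $V_3\in[2,6]$. No bus is critical. Bus 2 is an exact load $d\in(24,25)$, and line $\{2,3\}$ has limit $\delta=1$.

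Put $x=V_2$ and $s=1-(V_2-V_3)\in[0,2]$. The load equation is $(x-5)^2=25-d+sx$, and substitution gives

$$f=130-3d+s(7x-10)+3s^2 .$$

There are therefore two optimal solutions, given by $s=0$ and $x=5\pm\sqrt{25-d}$. They persist over an open set of demands, so generic demands alone do not give uniqueness.

The relaxation also has a gap. Start from $V=(11,5,5-\delta,1)$ and lower $W_{12}$ by $30-5\delta-d$ to restore the load equation. At $\delta=1$ this relaxed point has value $105-2d<130-3d$. Its value is continuous in $(d,\delta)$, while the optimal value of (1) is lower semicontinuous. The gap thus persists on an open set of feasible instances.

*Example 2 (mesh network with a critical bus):* Take the ring with $g_{12}=3$, $g_{23}=1$, $g_{34}=3$, $g_{41}=9$ and no line limits. Let $V_1=6$, $V_2\in[2,6]$, $V_3\in[1,2]$ and $V_4\in[7/2,6]$. Bus 3 is an exact load $d\in(10,12)$. It is critical, since $\kappa_3(\{1,3\})=1$ and $\kappa_3(\{1,3,4\})=1/4$.

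The function $f+(2d-30)(p_3+d)$ is strictly concave in $V_3$, so its minimum over the voltage box has $V_3\in\{1,2\}$. Minimizing over $V_2$ and $V_4$ in these two cases gives

$$(6,\ 1+d/4,\ 1,\ 1+d/4)\quad\text{and}\quad(6,\ (d-5)/2,\ 2,\ 7/2).$$

Both points satisfy $p_3=-d$ and have loss $d^2-30d+300$. Both are therefore optimal for every $d\in(10,12)$.

*Example 3 (loss equal to $f_0$):* Take the path 1–2–3 with unit conductances and voltage limits $[1/2,4]$. No bus is critical. Let $\underline p=\overline p=(0,9,0)$ and $d=(2,0,2)$. The points $(1,3,2)$ and $(2,3,1)$ are feasible and have loss $f_0(d)=5$. The Jacobian of $p$ has determinant $-6$ at both points, so two optimal solutions persist for all nearby $d$.

Our main result says that there are no other obstructions.

*Theorem 1:* Fix a connected resistive network, the set $\mathcal E_c$, the generation bounds, and voltage limits for which no bus is critical. There is a nonzero polynomial $\Phi$ such that the following holds whenever $\Phi(d,\delta)\ne0$: distinct local minimizers of (1) with loss greater than $f_0(d)$ have distinct losses. In particular, if (1) is feasible and its optimal value exceeds $f_0(d)$, then its optimal solution is unique.

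The proof is in the Appendix.

*Remark 2:* The condition on the optimal value holds automatically if $\sum_i\underline p_i\le\sum_i d_i$ and $\overline p_i<d_i$ for some $i$. In that case $f_0(d)=0$, and no constant voltage vector is feasible. Without line limits, Theorem 1 is a statement about almost every demand vector. It also gives uniqueness almost everywhere in the open set of Example 1, where the results of [2]–[4] do not apply.

*Remark 3:* The proof compares two solutions with equal loss along an open set of data. Differentiating the loss shows that they share their injection and line multipliers. This first step is standard (cf. [5], [8]), and the examples show that it is not enough. We then continue the optimality conditions algebraically to the point where the injection and line multipliers vanish. There the network is linear, and the two solutions can be compared.

## V. Local Minimizers

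Theorem 1 allows nonglobal local minimizers. The next result excludes them under a structural condition, with no exceptional set.

*Theorem 2:* Let $V_{\max}=\max_j\overline V_j$. Suppose that each bus $i$ with finite $\underline p_i$ satisfies

$$\underline p_i\le d_i,\qquad \overline V_i=V_{\max}\le2\underline V_i,$$

and is not an end of a limited line. Then every local minimizer of (1) is global. If (1) is feasible with positive optimal value, it has exactly one local minimizer.

*Proof:* Call (1) with its injection lower bounds deleted the *one-sided problem*. By Lemma 1, it suffices to show that a local minimizer $V$ of (1) is a local minimizer of the one-sided problem. Suppose that it is not.

For $0<\epsilon<1$, put $\hat V_i=\min\{\overline V_i,\ V_i+\epsilon(V_{\max}-V_i)\}$. If $\underline p_i$ is finite, then

$$(G\hat V)_i\ge(1-\epsilon)(GV)_i,\qquad \hat V_i\le(1+\epsilon)V_i .$$

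Hence $p_i(\hat V)\ge\min\{0,p_i(V)\}\ge\underline p_i-d_i$.

There are points $V'$ arbitrarily close to $V$ that are feasible for the one-sided problem and satisfy $f(V')<f(V)$. We may take $V'\le\hat V$, because $\hat V_i>V_i$ unless $V_i=\overline V_i$. Let $Z$ minimize $f$ over the one-sided feasible points with $V'\le Z\le\hat V$.

Suppose that $p_i(Z)<\underline p_i-d_i$ for some $i$. Then $(GZ)_i<0$. Moreover $Z_i<\hat V_i$, since otherwise $p_i(Z)\ge p_i(\hat V)$. Raising $Z_i$ slightly lowers $f$, keeps the upper bound at bus $i$, increases no other injection, and affects no limited line. This contradicts the choice of $Z$.

Thus $Z$ is feasible for (1) and $f(Z)<f(V)$. As $\epsilon\to0$ and $V'\to V$, we have $Z\to V$, a contradiction. ■

*Remark 4:* The factor 2 is sharp. Take one line of unit conductance, with $V_1=1$, no injection bounds at bus 1, and an exact load $d$ at bus 2. Let $\overline V_2=1$ and $\underline V_2<1/2$. For $d$ slightly below $1/4$, both values $V_2=1/2\pm\sqrt{1/4-d}$ are isolated feasible points.

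Raising the voltage at an over-satisfied bus is an idea from [3], [4], and those papers obtain global uniqueness under uniform upper limits without the factor 2. Theorem 2 adds the statement about local minimizers. See [10] for general conditions linking exact relaxations to the absence of spurious local optima.

## VI. Conclusions

Uniqueness of the loss minimizer in a resistive network does not depend on a radial topology, on over-satisfaction, or on an exact relaxation. If no bus is critical and the minimum loss exceeds (2), it holds for all demands and line limits outside a hypersurface.

Theorem 1 treats the demand at every bus as a parameter. It does not compute $\Phi$ or provide an algorithm. It remains open whether junction buses with exactly zero injection can be left unperturbed, and whether the argument extends to other fixed costs or to reactive power.

## VII. Appendix

### A. Proof of Theorem 1

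We use three standard facts.

- **(F1)** [11] Sets defined from polynomial inequalities by quantifiers are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is analytic on a dense open subset. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- **(F2)** [12] A compact complex affine variety is finite. A polynomial map with finite fibers from an irreducible affine variety of dimension at least $s$ to $\mathbb C^s$ has dense image in the Euclidean topology.
- **(F3)** For a nonempty proper subset $J$ of $\mathcal N$, the matrix $G_{JJ}$ is positive definite, and its inverse has nonnegative entries.

Write $e_k$ for a standard basis vector and $\mathbf 1$ for the all-one vector. The gradient of $f+t^Tp$ is $A(t)V$, where

$$A(t)=2G+\operatorname{diag}(t)G+G\operatorname{diag}(t).$$

**Step 1: Two branches with common multipliers.**

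Consider the set of $z=(d,\delta)$ for which two distinct local minimizers have the same loss, greater than $f_0(d)$. By (F1), it suffices to show that this set has empty interior.

Suppose otherwise. Then on an open ball $U$ there are analytic local minimizers $V(z)\ne V'(z)$ with a common loss $\varphi(z)>f_0(d)$. We shrink $U$ whenever needed, so that an analytic function under consideration vanishes either identically or nowhere. In particular, each branch has a constant set of active constraints. Coinciding bounds count as one equality.

The active constraints of $V$ have the forms

$$p_i(V)+d_i=\beta_i,\qquad \ell_\alpha^TV=\delta_\alpha,\qquad V_i=b_i\quad(i\in C).$$

Here $\beta_i$ and $b_i$ are constant bounds, $C$ is the set of buses at a voltage limit, and $\ell_\alpha=\pm(e_i-e_j)$ for $\alpha=\{i,j\}$. Primes denote the same objects for $V'$.

Differentiate these identities. The vector $\partial V/\partial d_i$ has inner product $-1$ with $\nabla p_i$ if that constraint is active, and it is orthogonal to all other active gradients. The same holds for $\partial V/\partial\delta_\alpha$ and $\ell_\alpha$, with inner product $+1$. The active gradients are therefore linearly independent, and the Karush–Kuhn–Tucker conditions hold:

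$$A(t)V+\sum_\alpha\mu_\alpha\ell_\alpha+\nu=0 .\tag{3}$$

Here $\mu\ge0$, the vector $\nu$ is supported on $C$ with the usual signs, and inactive constraints have zero multipliers. Also, $t_i>0$ forces $\beta_i=\overline p_i$, and $t_i<0$ forces $\beta_i=\underline p_i$.

Multiplying (3) by the same derivatives gives

$$t_i=\partial\varphi/\partial d_i,\qquad \mu_\alpha=-\partial\varphi/\partial\delta_\alpha .$$

Thus $t$ and $\mu$ are analytic and are common to both branches. Define

$$S=\{i:t_i\ne0\},\qquad T=\mathcal N\setminus S,\qquad L=\{\alpha:\mu_\alpha>0\},\qquad n=\sum_{\alpha\in L}\mu_\alpha\ell_\alpha .$$

From now on, $t$ denotes variables indexed by $S$ and padded with zeros, and $\mu$ is indexed by $L$. On $U$ we have

$$(2+t_i)(GV)_i+(G(t\circ V))_i+n_i=0\quad(i\notin C),\tag{4}$$

and likewise for $V'$ with $C'$ and $n'$. Furthermore,

$$p_i(V)=p_i(V')=\beta_i-d_i\ \ (i\in S),\qquad \ell_\alpha^TV=\ell_\alpha'^TV'=\delta_\alpha\ \ (\alpha\in L).\tag{5}$$

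A line may be congested in opposite directions in the two branches, so we know only that $\ell'_\alpha=\pm\ell_\alpha$. The $|S|+|L|$ functions in (5) are algebraically independent on $U$.

The set $T$ is nonempty. Otherwise $\varphi=\sum_i(\beta_i-d_i)$, so every $t_i=-1$. Then every $\beta_i=\underline p_i$, contradicting $\varphi>f_0(d)$.

Put $h=V-V'$ and $m=(V+V')/2$. Let $X$ be the polyhedron defined by the voltage and line limits. By (3),

$$(A(t)V)^T(Z-V)\ge0\quad\text{for all }Z\in X,\tag{6}$$

and the same holds for $V'$. Adding the two inequalities, each tested at the other branch, gives $h^TA(t)h\le0$. If $h_S=0$, this reads $2h^TGh\le0$, so $h$ is constant.

If $S$ were empty, $h$ would be a nonzero constant vector. Then $m$ would lie strictly inside the voltage box, and $(1-\epsilon)m\in X$ for small $\epsilon>0$. Inequality (6) would give $-2\epsilon f(V)\ge0$, which is false.

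Hence $S\neq\emptyset$, and $h_S=0$ implies $h=0$. *It remains to show that $h_S=0$.*

**Step 2: Continuation to $t=0$.**

Let $F=\mathcal N\setminus C$. If $C\ne\emptyset$, let $V^0$ be the vector with $V^0_C=b$ and $(GV^0)_F=0$. It is positive by the maximum principle. If $C=\emptyset$, let $V^0=\mathbf 1$.

*Lemma 2:* A polynomial $P(t)$ that vanishes at $t(z)$ for all $z\in U$ satisfies $P(0)=0$.

*Proof:* Put $w=t\circ V$, $u=2V+w$ and $J=S\setminus C$. Note that $w_T=0$. We rewrite (4), multiplying it by $2V_i$ when $i\in J$, and obtain

$$\begin{aligned}u_i-w_i&=2b_i&&(i\in C),\\ (Gu)_i+n_i&=0&&(i\in T\setminus C),\\ w_i\big((Gw)_i+n_i\big)&=u_i\big((Gu)_i+n_i\big)&&(i\in J).\end{aligned}\tag{7}$$

Let $Y$ be the complex Zariski closure of the points $(V,w_S,\mu)(z)$ for $z\in U$. It satisfies (7). It is irreducible, because it is the closure of an analytic image of a ball. By (5), $\dim Y\ge|S|+|L|$.

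We claim that the map $\pi:Y\to\mathbb C^S\times\mathbb C^L$ given by $(u_S,\mu)$ is proper. Suppose that $(u_S,\mu)$ is bounded. The first two lines of (7) and (F3) bound $u_T$ and $w_{S\cap C}$. The third line then gives

$$w_J\circ G_{JJ}w_J=O(1+\|w_J\|).$$

The left side vanishes only at $w_J=0$. Indeed, a nonzero complex solution with support $K$ would satisfy $G_{KK}w_K=0$, contrary to (F3), since $K\subseteq S\ne\mathcal N$. (Nonvanishing principal minors play a similar role in Friedland's work on inverse eigenvalue problems [13].) By homogeneity, the left side has norm at least $c\|w_J\|^2$ for some $c>0$. So $w_J$ is bounded, which proves the claim.

Thus $\pi$ has compact fibers and closed image. By (F2), it is onto. Take a point of $Y$ with $u_S=2V^0_S$ and $\mu=0$. The first two lines of (7) give $u=2V^0$ and $w_{S\cap C}=0$. The third gives $w_J\circ G_{JJ}w_J=0$, so $w=0$. Hence $(V^0,0,0)\in Y$.

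For large $j$, the expression $\big(\prod_{i\in S}V_i\big)^jP\big((w_i/V_i)_{i\in S}\big)$ is a polynomial in $(V,w_S)$ that vanishes on $Y$. Evaluating it at $(V^0,0,0)$ gives $P(0)=0$. ■

**Step 3: The determinant of $A(t)$.**

In this step $t$ is a free variable. Fix $r\in T$, and let $q(t)$ be column $r$ of the adjugate of $A(t)$. Then $A(t)q=(\det A(t))e_r$, and $q_r(0)>0$ by (F3). Put $y=q/q_r$, so that $y(0)=\mathbf 1$.

Let $\Gamma$ be the inverse of $G$ with row and column $r$ deleted, padded with zeros. The equations $(A(t)y)_i=0$ for $i\neq r$, together with $y_r=1$, give

$$2y+t\circ y=2\cdot\mathbf 1-\Gamma(t\circ Gy).$$

Since $Gy=O(\|t\|)$, it follows that

$$y=\mathbf 1-\tfrac12t+O(\|t\|^2),\qquad 2y+t\circ y=2\cdot\mathbf 1+\tfrac12\Gamma(t\circ Gt)+O(\|t\|^3).\tag{8}$$

Summing the entries of $A(t)q$ gives

$$\det A(t)=q_r\,t^TGy=-\tfrac12q_r(0)\,t^TGt+O(\|t\|^3).\tag{9}$$

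The form $t^TGt$ is positive definite on $\mathbb R^S$. In particular, $\det A(t)$ is a nonzero polynomial.

**Step 4: Some voltage limit is active.**

By symmetry, assume that $C\ne\emptyset$. By (5), $V$ is not constant on $U$, so $F\ne\emptyset$. The polynomial $\det A(t)_{FF}$ is nonzero at $t=0$. By Lemma 2, it does not vanish identically on $U$.

Solving (4) therefore expresses $V$ as a rational function $V(t,\mu)$. This function is regular at $t=0$ and affine in $\mu$, and $V(0,0)=V^0$. By (5), the functions $(t,\mu)$ are algebraically independent on $U$. Consequently, any rational identity in $(t,\mu)$ that holds on $U$ holds identically.

Fix $k\in S$, and restrict to $\mu=0$ and $t=\tau e_k$. If $k\in C$, then (4) gives $V_F=V_F^0-\tfrac12\tau b_kG_{FF}^{-1}G_{Fk}$. Hence

$$p_k=b_k(GV^0)_k-\tfrac12\tau b_k^2\kappa_k(C).\tag{10}$$

Here $\kappa_k(C)>0$. Otherwise all neighbors of $k$ would lie in $C$, and $p_k$ would be constant on $U$, contrary to (5).

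If $k\notin C$, then (4) gives

$$p_k=-\frac{\tau\,G_{kk}V_k(\tau)^2}{2+\tau},\qquad V_k(0)=V_k^0>0 .\tag{11}$$

This nonzero rational function vanishes at $\tau=0$ and has odd order at $\tau=-2$. It is therefore not affine.

If $C'$ were empty, then $V'=-A(t)^{-1}n'$ by (9), and this vanishes at $\mu=0$. Then (5) would give $p_k(V(t,0))\equiv0$, contradicting (10) or (11). So $C'\ne\emptyset$, and everything above also applies to $V'$.

Comparing (10) and (11) for the two branches gives

$$S\cap C=S\cap C',\qquad b_k^2\kappa_k(C)=b_k'^2\kappa_k(C')\quad(k\in S\cap C).$$

No bus is critical, so $b_k=b'_k$. Thus $h$ vanishes on $S\cap C$.

If $J=S\setminus C$ is empty, we are done. Otherwise, (4) and (5) give

$$V_i\big((G(t\circ V))_i+n_i\big)=V'_i\big((G(t\circ V'))_i+n'_i\big)\quad(i\in J).\tag{12}$$

Set $t=0$ and compare the terms linear in $\mu$. We obtain $V_i^0(\ell_\alpha)_i=V_i'^0(\ell'_\alpha)_i$. Both voltages are positive and $\ell_\alpha'=\pm\ell_\alpha$, so $n_J=n'_J$. Now (12) becomes $Mh_J=0$, where

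$$M=\operatorname{diag}\big((G(t\circ m)+n)_J\big)+\operatorname{diag}(m_J)\,G_{JJ}\operatorname{diag}(t_J).$$

We show that the rational function $\det M$ is nonzero. Let $m^0=m(0,0)>0$, and let $\xi=G_{JJ}^{-1}\mathbf 1$, which is positive by (F3). Take $\mu=0$, $t_i=\epsilon\xi_i/m_i^0$ for $i\in J$, and $t_i=0$ elsewhere. As $\epsilon\to0$, the matrix $M/\epsilon$ tends to a matrix similar to

$$I+G_{JJ}\operatorname{diag}(\xi)=\big(\operatorname{diag}(\xi)^{-1}+G_{JJ}\big)\operatorname{diag}(\xi),$$

which is invertible. Hence $h_J\equiv0$, and so $h_S=0$.

**Step 5: No voltage limit is active.**

Now $C=C'=\emptyset$, so

$$A(t)V=-n,\qquad A(t)V'=-n'.\tag{13}$$

Summing the entries of the first equation gives $t^TGV=0$. If $S=\{k\}$, this forces $p_k\equiv0$, contrary to (5). So $|S|\ge2$, and the definite form $t^TGt$ is irreducible over $\mathbb R$.

The lowest-degree term of a product is the product of the lowest-degree terms. By (9), $\det A(t)$ therefore has exactly one irreducible real factor $D$ with $D(0)=0$. The lowest-degree term of $D$ is a multiple of $t^TGt$. Call a line $\alpha\in L$ *passive* if $D$ divides $\ell_\alpha^Tq(t)$.

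*Lemma 3:* If $\alpha$ is passive, there is a vector $x$ with $x_S=0$ and $Gx=\ell_\alpha$. It satisfies $A(t)x=2\ell_\alpha$ for all $t$.

*Proof:* Divisibility gives $\ell_\alpha^Ty=c\,t^TGt+O(\|t\|^3)$ for some $c\in\mathbb R$. By the first expansion in (8), $\ell_\alpha$ vanishes on $S$. The second expansion then gives

$$\ell_\alpha^Ty=\tfrac14(\Gamma\ell_\alpha)^T(t\circ Gt)+O(\|t\|^3).$$

Comparing the coefficients of $t_i^2$ shows that $(\Gamma\ell_\alpha)_i=4c$ for all $i\in S$. Since $\mathbf 1^T\ell_\alpha=0$, we have $G\Gamma\ell_\alpha=\ell_\alpha$. Take $x=\Gamma\ell_\alpha-4c\mathbf 1$. Both $x$ and $Gx$ vanish on $S$, so $A(t)x=2Gx$. ■

*Case (a): $\det A(t)\ne0$ on $U$.* By (13), $V$ is rational in $(t,\mu)$. By (5), the functions $(t,\mu)$ are again algebraically independent.

Split $L$ into $L_+$, where $\ell'_\alpha=\ell_\alpha$, and $L_-$, where $\ell'_\alpha=-\ell_\alpha$. Then

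$$m=-\sum_{\alpha\in L_+}\mu_\alpha A^{-1}\ell_\alpha,\qquad h=-2\sum_{\gamma\in L_-}\mu_\gamma A^{-1}\ell_\gamma .\tag{14}$$

For $\alpha\in L_+$, equation (5) gives $\ell_\alpha^Th=0$. Hence $\ell_\alpha^T(\operatorname{adj}A)\ell_\gamma$ is the zero polynomial for every $\gamma\in L_-$.

By Jacobi's identity, every $2\times2$ minor of $\operatorname{adj}A$ is divisible by $\det A$. Since $A$ is symmetric,

$$(\ell_\alpha^Tq)(\ell_\gamma^Tq)\equiv q_r\,\ell_\alpha^T(\operatorname{adj}A)\ell_\gamma=0\pmod D .$$

As $D$ is prime, at least one of $\alpha$ and $\gamma$ is passive. Therefore all lines of $L_+$ are passive, or all lines of $L_-$ are passive. By Lemma 3 and (14), either $m_S=0$ or $h_S=0$. Since $m>0$, we conclude that $h_S=0$.

*Case (b): $\det A(t)=0$ on $U$.* By Lemma 2, we may assume that $q_r(t)\ne0$ on $U$. Then $q(t)$ spans the kernel of $A(t)$, and (13) makes $V$ a rational function of $(t,\mu,V_r)$.

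By (5), the field generated by the functions $(t,\mu)$ has transcendence degree at least $|S|+|L|-1$ over $\mathbb R$. The subfield generated by $t$ has transcendence degree at most $|S|-1$, because $\det A(t)=0$. So this degree equals $|S|-1$, and the $\mu_\alpha$ are algebraically independent over the subfield.

It follows that the real polynomials vanishing on $t(U)$ form a prime ideal of height one. This ideal is generated by an irreducible factor of $\det A$. By Lemma 2 that factor vanishes at $0$, so it is $D$.

Multiplying (13) by $q^T$ gives $\sum_{\alpha\in L}\mu_\alpha\,\ell_\alpha^Tq(t)=0$. By independence, each $\ell_\alpha^Tq(t)$ vanishes on $U$. Thus every line of $L$ is passive. By Lemma 3, at each point of $U$ there is a vector $x$ with $Gx=n$ and $A(t)x=2n$. Hence

$$\sum_{\alpha\in L}\mu_\alpha\delta_\alpha=n^TV=\tfrac12x^TA(t)V=-\tfrac12x^TGx\le0 .$$

This forces $L=\emptyset$. Then $V$ and $V'$ are positive vectors in the same one-dimensional kernel, and they have the same positive loss. So $h=0$.

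In every case $h_S=0$, and Step 1 gives $V=V'$. This contradiction proves Theorem 1. ■
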